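# Noisy Channels as Anonymity Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymity protocol can be seen as a noisy channel from the identity of the sender to the observables. We determine which channels can be obtained from a given supply of shared randomness. A fixed set of $n$ users hold $N$ independent samples of a finite correlated source. They follow an arbitrary public protocol, by which one of them publishes $NR$ bits, and $N\to\infty$. Against an outside observer, when the users themselves may learn the sender, we characterize the achievable channels for all but finitely many rates $R$. The least loss of anonymity is the logarithm of a fractional covering number determined by the mutual informations across the cuts of the source.

We then consider passive coalitions, with $N$ fair key bits on each edge of a graph. With the guarantee of Chaum's protocol, up to vanishing leakage, the optimal rate is $n/(n-1)$ on every 2-connected graph. On the complete graph with $t$ colluders it is $n(n-t-1)/(n-1)$ if $n\ge 3t+5\sqrt n+7$, about twice the limit for zero-sum pads. When $2\le n-t=o(n)$ it is $(1+o(1))(n-t)/2$.

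## 1 Introduction

In this paper we ask how much anonymity can be achieved by any protocol at all. Chatzikokolakis, Palamidessi and Panangaden [1] model an anonymity protocol as a channel, with the anonymous events as inputs and the observables as outputs. They measure the loss of anonymity by the capacity of this channel, and they compute it for the dining cryptographers [2] as a function of the bias of the coins.

Such a computation does not say whether the loss is due to the protocol or to the coins. Another protocol might do much better with the same coins. For secrecy the corresponding question was settled by Shannon [3]: the key must have as much entropy as the message. We look for the analogous theorem for anonymity.

The answer has a different form. Two users who share one secret bit can publish two bits anonymously, up to a short preamble. Beyond the critical rate, anonymity is lost in finitely many steps. At each rate there is a family of sets of users within which the sender can be hidden, and an observer can always confine him to one of these sets.

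### 1.1 Contribution

Throughout, there is a single sender, all users follow the protocol, and the attacker has unlimited computing power. The number of users is fixed while the message length grows. Our impossibility results allow any number of rounds, any amount of communication, private coins and vanishing error. The contributions are the following:

- For every finite memoryless source, and all but finitely many rates, we characterize the channels that a protocol can present to an outside observer (Theorem 9). Here the users are trusted and may learn who the sender is.
- In the same setting we compute the least loss of anonymity and, for every prior, the least probability that the sender is guessed (Theorem 10).
- For equal fair keys on a 2-connected graph, we show that Chaum's guarantee against all coalitions can be kept, with vanishing leakage, up to exactly $n/(n-1)$ message bits per key bit (Theorem 16).
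- For equal fair keys on the complete graph and $1\le t\le n-2$ colluders, we determine the optimal rate exactly when $n\ge3t+5\sqrt n+7$ or $t=n-2$, and asymptotically when $n-t=o(n)$ (Theorem 18). In the remaining cases we determine it only within a factor of two.

### 1.2 Related work

Chaum's protocol [2] sends one bit per key bit on each edge. Christandl and Wehner [4] bound the number of pairs that must share a key. The closest result to ours is that of Sun [5], who shows in a one-round model that every user needs one bit of correlated randomness per message bit. This bound does not survive interaction (Section 6). Sun [6] has also determined the cost of interactive secure summation. With $h$ honest users it is $2/h$ symbols per private link on average, which corresponds to rate $h/2$ here. Theorem 18 shows that anonymous publication can be about twice as efficient. The averaging over honest sets in Lemma 13 is of the kind used in [6].

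Cryptogenography [7,8] studies anonymous publication without shared keys. Jakobsen and Orlandi [9] attack such protocols by blaming the user whose announcements do most to determine the message. Our attack starts from this idea and bounds the blame that shared randomness can transfer to others. It is related to the mutual information bound on secret keys [10,11].

The constructions use several known ideas. Key generation by omniscience is due to Csiszár and Narayan [12]; see [13] for several keys with a common terminal. The uncrossing argument of Lemma 7 is Frank's [14]. Private delivery through Chaum's protocol appears in [15,16]. The polynomials of Lemma 17 are inspired by Shamir's secret sharing [17] and by star-product private information retrieval [18]. The relation between mutual information and fractional covers is familiar from graph entropy [19].

### 1.3 Plan of the paper

Section 2 gives the model and some tools. Section 3 characterizes the achievable channels, and Section 4 derives the least loss of anonymity. Section 5 deals with coalitions. Section 6 applies the results to the dining cryptographers and to some other sources.

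## 2 Preliminaries

Logarithms are in base 2, and the distance between distributions is total variation. The set of users is $\mathcal A=\{1,\dots,n\}$, with $n\ge2$. For $S\subseteq\mathcal A$ we write $S^c=\mathcal A\setminus S$, and $r(S)=\sum_{i\in S}r_i$ for a vector $r$.

A *source* is a random vector $(X_1,\dots,X_n)$ with finitely many values. It is sampled $N$ times independently, and user $i$ receives $X_i^N$. One user $a$, the sender, also receives an independent uniform message $M$ of $m$ bits. The others know only that they are not the sender.

**Definition 1** *A protocol is a finite sequence of turns. In turn $\tau$ a designated user publishes a symbol $O_\tau$ from a finite alphabet, computed from what he has received, his private coins and the earlier symbols $O_{<\tau}$. A decoder maps the transcript $O$ to an estimate $\hat M(O)$. We write $P_a$ for probabilities when the sender is $a$. A scheme of rate $R$ is a sequence of protocols, indexed by $N$, with $m/N\to R$ and $P_a(\hat M\ne M)\to0$ for all $a$.*

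A variable order of speakers can be simulated with dummy symbols. Following [1], the *loss of anonymity* of a protocol is the capacity $\max_{p(a)}I(A;O)$ of the channel $P_a(o)$.

The private coins are independent, so protocols are *local*. Given all the samples, $M$ and $O_{<\tau}$, the law of $O_\tau$ depends only on $O_{<\tau}$, the speaker's sample and, if he is the sender, $M$.

We use the following known results.

**Theorem 2** *Fix a user $a$. For $i\ne a$ let $\phi_i$ be independent uniformly random maps from the values of $X_i^N$ to bit strings of length $\ell_iN+O(1)$.*

1. *(Slepian–Wolf, see [20].) If $\ell(S)>H(X_S|X_{S^c})$ for all nonempty $S\not\ni a$, then all the samples can be recovered from $X_a^N$ and the $\phi_i(X_i^N)$, with expected error tending to 0.*
2. *([21].) If $\ell(S)<H(X_S)$ for all nonempty $S\not\ni a$, then the expected distance of $(\phi_i(X_i^N))_{i\neq a}$ from uniform tends to 0.*

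*Moreover (Frank's sandwich theorem [22]), suppose $g_1\le g_2$ are real functions on the subsets of a finite set that vanish at $\emptyset$, with $g_1$ supermodular and $g_2$ submodular. Then some vector $s$ satisfies $g_1(S)\le s(S)\le g_2(S)$ for all $S$.*

**Lemma 3 ([2])** *Let the edges of a graph carry independent uniform keys, and let each user announce the bitwise sum of an input and of his keys. The announcements add up to the sum of the inputs. If $U$ induces a connected subgraph then, given the inputs and all keys not inside $U$, the announcements of $U$ are uniform subject to their sum.*

Transcripts may be arbitrarily long, so we need a continuity bound that does not depend on their length. The proof is a standard coupling argument.

**Lemma 4** *Let $W$ take at most $2^L$ values, and let $J=\sum_\tau I(W;O_\tau|O_{<\tau})$, where the sum is over a fixed set of turns. If two laws of $(W,O)$ are at distance $\epsilon$, their values of $J$ differ by at most $\epsilon L+2h_2(\epsilon)$, where $h_2$ is the binary entropy.*

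PROOF. Write the two laws as $(1-\epsilon)Q_0+\epsilon Q_1$ and $(1-\epsilon)Q_0+\epsilon Q_2$, and let $\Theta$ indicate the component. We have
$$I(W;O_\tau|O_{<\tau})-I(W;O_\tau|O_{<\tau},\Theta)=I(\Theta;O_\tau|O_{<\tau})-I(\Theta;O_\tau|O_{<\tau},W).$$
Each term on the right sums over $\tau$ to a number in $[0,h_2(\epsilon)]$. So the two values of $J$ are within $h_2(\epsilon)$ of $(1-\epsilon)J(Q_0)+\epsilon J(Q_i)$, for $i=1,2$ respectively. Finally, $0\le J(Q_i)\le L$. □

## 3 The Channels That Protocols Can Realize

In this section the attacker sees the transcript and nothing else. Let
$$f(S)=I(X_S;X_{S^c})=H(X_S)+H(X_{S^c})-H(X_{\mathcal A}).$$
This function is symmetric and submodular. Hence it also satisfies $f(S)+f(S')\ge f(S\setminus S')+f(S'\setminus S)$.

**Definition 5** *For a nonempty $B\subseteq\mathcal A$ let*
$$\rho(B)=\min\frac{f(S_1)+\dots+f(S_k)}{k-1},$$
*where the minimum is over all families of $k\ge2$ disjoint sets $S_j\subseteq\mathcal A$, each of which meets $B$. For singletons, $\rho(B)=\infty$.*

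*The set $B$ is admissible at rate $R$ if $\rho(B)\ge R$. A channel $Q(B|a)$ is admissible if its output is always an admissible set containing its input. A rate is critical if it is one of the finitely many values of $\rho$.*

For two users with one common bit we get $\rho(\mathcal A)=2$. To see why, suppose each of them publishes one bit. The sender's is the other user's half of the message, encrypted with the common bit, and the other user's is random. Then each publishes his own half. The observer sees two random bits followed by the message, whoever the sender is.

Thus the shared randomness serves to make the message appear to come from someone else. We show that nothing better can be done with it.

### 3.1 What the observer can always learn

Fix a protocol, and let $\bar P=\frac1n\sum_aP_a$. For a message $\mu$ and a transcript $o$ put
$$q_S=\prod_{\tau\in S}\bar P(o_\tau|o_{<\tau},\mu),\qquad p_S=\prod_{\tau\in S}\bar P(o_\tau|o_{<\tau}).$$
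Here $\tau\in S$ means that the speaker of turn $\tau$ is in $S$. Conditional distributions given null events are chosen arbitrarily.

When $\bar P(\mu,o)>0$, the *credit* of user $i$ is $c_i=\log(q_{\{i\}}/p_{\{i\}})$. It measures how much his announcements raised the probability of $\mu$, and it can be computed without knowing the sender.

**Lemma 6** *For every sender $a$ and every $\gamma>0$, the credits at $(M,O)$ satisfy:*

1. *$P_a(c_i<-\gamma)\le n2^{-\gamma}$ for all $i$;*
2. *$P_a(\hat M=M\text{ and }c(\mathcal A)<m-\gamma)\le n2^{-\gamma}$;*
3. *$P_a(c(S)>\iota+3\gamma)\le(n+2)2^{-\gamma}$ for all $S\not\ni a$, where $Y=X_S^N$, $Z=X_{S^c}^N$ and $\iota=\log\frac{P(Y,Z)}{P(Y)P(Z)}$.*

PROOF. We use $P_a\le n\bar P$, Markov's inequality, and the fact that a product of conditional distributions, one for each turn, sums to 1 over all transcripts.

(1) The $\bar P$-expectation of $2^{-c_i}$ is at most $\sum_{\mu,o}2^{-m}q_{\mathcal A\setminus\{i\}}\,p_{\{i\}}=1$.

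(2) We have $c(\mathcal A)=m+\log\bar P(\mu|o)$. So each transcript $o$ contributes at most $2^{-\gamma}\bar P(o)$ to the $\bar P$-probability of the event.

(3) By locality,
$$P_a(\mu,y,z,o)=2^{-m}P(y,z)\,\alpha(o|\mu,z)\,\beta(o|y),$$
where $\alpha$ and $\beta$ are the products of the transition probabilities over the turns of $S^c$ and of $S$. Define
$$\bar\beta=\sum_yP(y|z)\,\beta,\qquad\bar\alpha=\sum_{\mu,z}2^{-m}P(z|y)\,\alpha .$$
Then $P_a(\mu,z,o)=2^{-m}P(z)\alpha\bar\beta$ and $P_a(y,o)=P(y)\beta\bar\alpha$. Since $\bar P(o)=p_Sp_{S^c}$, on the support of $P_a$ we have
$$2^{c(S)-\iota}=\frac{q_S}{\bar\beta}\cdot\frac{p_{S^c}}{\bar\alpha}\cdot\frac{\bar\alpha\bar\beta P(y)P(z)}{\bar P(o)P(y,z)}.$$
The $P_a$-expectations of the three factors are at most, respectively,
$$\sum_{\mu,z,o}2^{-m}P(z)\,\alpha\,q_S=1,\qquad\sum_{y,o}P(y)\,\beta\,p_{S^c}=1,\qquad\sum_{o:\bar P(o)>0}\frac{P_a(o)^2}{\bar P(o)}\le n.$$
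If the product exceeds $2^{3\gamma}$, one of the factors exceeds $2^\gamma$. □

### 3.2 What the users can hide

To hide within $B$, the users need one division of the message that every member of $B$ can arrange.

**Lemma 7** *If $0<R<\infty$ and $R\le\rho(B)$, there is a vector $r\ge0$ with $r(\mathcal A)=R$ and $r(S)\le f(S)$ for every $S\not\supseteq B$.*

PROOF. Choose $r\ge0$ minimizing $r(\mathcal A)$ subject to
$$r(S)+f(S)\ge R\quad\text{for all $S$ meeting }B.\tag{1}$$
Taking $S=\mathcal A$ gives $r(\mathcal A)\ge R$. It suffices to prove $r(\mathcal A)\le R$, since the lemma then follows from (1) by taking complements.

Call a set *tight* if it meets $B$ and gives equality in (1). By minimality, the tight sets cover the support of $r$. Take such a cover with the least total size, and suppose two of its members $S,S'$ intersect.

If $S\cap S'$ meets $B$, then $S\cup S'$ is tight by submodularity and can replace both. Otherwise $S\setminus S'$ and $S'\setminus S$ both meet $B$, and
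$$2R\ge(r+f)(S\setminus S')+(r+f)(S'\setminus S)+2r(S\cap S').$$
So both differences are tight and $r(S\cap S')=0$, and the differences can replace $S$ and $S'$. In either case the total size decreases, a contradiction.

The cover therefore consists of disjoint sets $S_1,\dots,S_k$, and $r(\mathcal A)=kR-\sum_jf(S_j)$. This is at most $R$, trivially if $k=1$ and by the definition of $\rho$ if $k\ge2$. □

**Lemma 8** *Let $a$ be a user, and let $r\ge0$ satisfy $r(S)<f(S)$ for all nonempty $S\not\ni a$. For some $\delta>0$, each user $i\ne a$ can compute from $X_i^N$ bit strings $F_i$ and $K_i$, the latter of length $\lceil N(r_i+\delta)\rceil$, with two properties. All these strings together are at distance $o(1)$ from uniform. User $a$ can recover every $K_i$ from $X_a^N$ and the strings $F_i$ with error $o(1)$.*

PROOF. Choose $\delta$ with $r(S)+3\delta|S|\le f(S)$ for all $S\not\ni a$. Since $f(S)=H(X_S)-H(X_S|X_{S^c})$, the sandwich theorem gives a vector $s$, necessarily nonnegative, with
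$$H(X_S|X_{S^c})\le s(S)\le H(X_S)-r(S)-3\delta|S|\qquad(S\not\ni a).$$
Let $F_i$ and $K_i$ be independent random functions of $X_i^N$, of rates $s_i+\delta$ and $r_i+\delta$. Theorem 2(1) applies to the $F_i$, and Theorem 2(2) to the pairs $(F_i,K_i)$. So some choice of the functions has both properties. □

### 3.3 The characterization

**Theorem 9** *Fix a source and a rate $R>0$.*

1. *For every scheme of rate $R$ there are maps $B_N$ from transcripts to admissible sets such that $P_a(a\in B_N(O))\to1$ for every $a$.*
2. *Let $R$ be non-critical and let $Q$ be an admissible channel. There is a scheme of rate $R$ that discloses a set $B$ drawn from $Q(\cdot|a)$ and, in the limit, nothing else about $a$. That is, the law of its transcript is within $o(1)$ of $\sum_BQ(B|a)\Lambda_N(\cdot|B)$, where $\Lambda_N$ does not depend on $a$.*

In the limit, then, every scheme reveals at least as much as some admissible channel, and every admissible channel is realized.

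PROOF. (1) Choose $\delta>0$ such that no value of $\rho$ lies in $[R-4n\delta,R)$. The observer computes the credits at $(\hat M(o),o)$. He checks that they are defined, that $c_i\ge-\delta N$ for all $i$, and that $c(\mathcal A)\ge m-\delta N$. He then outputs
$$B=\{b:\ c(S)\le N(f(S)+\delta)\text{ for all }S\not\ni b\}.$$
If a check fails or $B$ is empty, he outputs $\{1\}$ instead.

Apply Lemma 6 with $\gamma=\sqrt N$, and the law of large numbers to $\iota$. With probability tending to 1, the checks succeed and $a\in B$.

To see that $B$ is admissible, let $S_1,\dots,S_k$ be disjoint sets meeting it, with $k\ge2$, and let $S_0$ consist of the remaining users. Each $S_j^c$ with $j\ge1$ misses a member of $B$, so
$$N\sum_{j=1}^k(f(S_j)+\delta)\ge\sum_{j=1}^kc(S_j^c)=(k-1)c(\mathcal A)+c(S_0)\ge(k-1)(m-\delta N)-n\delta N.$$
Hence $\rho(B)\ge m/N-3n\delta$. For large $N$ this forces $\rho(B)\ge R$.

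(2) Assume first that $f(S)>0$ for all $S\ne\emptyset,\mathcal A$. Every admissible $B$ has $\rho(B)>R$. Apply Lemma 7 at a slightly larger rate and scale down. This gives a vector $r$, depending only on $B$, with $r(\mathcal A)=R$ and $r(S)<f(S)$ for all nonempty $S\not\supseteq B$. Split $M$ into pieces $M_i$ of lengths $Nr_i+o(N)$. The protocol has four phases.

*Preamble.* Using $\lfloor\sqrt N\rfloor$ samples and Lemma 8 with the zero vector, user 1 obtains a key with every other user. With a part of these keys he sends everybody a common random string $\theta$. The sender draws $B$. The users run Chaum's protocol on the star centred at 1, with input $(B,a\oplus\theta)$ for the sender and zero for the others. Now $B$ is public, and the users know $a$.

*Keys.* The users apply Lemma 8 for $a$ and $r$ to the remaining samples. Each $i\ne a$ publishes $F_i$, padded with random bits to a length independent of $a$. The sender publishes random bits of that length.

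*Distribution.* Each user publishes, for every $i$, a string as long as $M_i$. For $i\ne a$, the sender's string is $M_i$ encrypted with a prefix of $K_i$. All the other strings are random.

*Publication.* Each user $i$ publishes $M_i$.

Replace the recovered keys by the true ones, and the strings of Lemma 8 by uniform strings. This changes the law of the execution by $o(1)$. After the replacement, the preamble depends on $a$ only through $B$, by Lemma 3. The next two phases consist of independent uniform bits, and the last is determined by $B$ and $M$. This proves the claim under our assumption.

In general, the sets with $f=0$ are closed under complement and, by submodularity, under union and intersection. The minimal nonempty ones partition $\mathcal A$ into classes, each independent of the rest, and the assumption holds within each class. An admissible set lies in one class, because $R>0$, and its value of $\rho$ within that class is no smaller. So every class runs a preamble, and the class containing $B$ runs the other phases. □

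## 4 Computing the Least Loss of Anonymity

Theorem 9 turns an optimization over all protocols into a finite one. For weights $w\ge0$ on the users define
$$\chi_R(w)=\min\Big\{\sum_Bx_B:\ x\ge0,\ \sum_{B\ni a}x_B\ge w(a)\text{ for all }a\Big\},$$
where $B$ ranges over the sets admissible at rate $R$. Thus $\chi_R=\chi_R(\mathbf 1)$ is the fractional covering number of this family.

**Theorem 10** *Let $R>0$ be non-critical. Among all schemes of rate $R$:*

1. *the least limit inferior of the loss of anonymity is $\log\chi_R$;*
2. *for a prior $p$, the least limit inferior of the probability that an optimal observer guesses the sender is $\chi_R(p)$.*

*Each value is attained as a limit by some scheme. In particular, the loss can tend to 0 if and only if $R<\rho(\mathcal A)$.*

PROOF. Take any scheme, and consider the channel $a\mapsto B_N(O)$ of Theorem 9(1). It reveals no more than the transcript. Changing its output to $\{a\}$ whenever that output misses $a$ gives an admissible channel whose rows are $o(1)$ away. Both quantities are continuous under such a change, the first by Lemma 4. Together with Theorem 9(2), this shows that it suffices to optimize over admissible channels.

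(1) By linear programming duality there is a prior $p$ with $p(B)\le1/\chi_R$ for every admissible $B$. The posterior given $B$ is supported on $B$, so
$$I(A;B)\ge\mathrm E\log\frac1{p(B)}\ge\log\chi_R.$$
Conversely, take an optimal cover $x$, and put $Q(B|a)=x_B/\sum_{B'\ni a}x_{B'}$ for $a\in B$. Then $Q(B|a)\le x_B$. So for every prior,
$$I(A;B)\le\max_aD\big(Q(\cdot|a)\,\|\,x/\chi_R\big)\le\log\chi_R.$$

(2) The optimal observer succeeds with probability $\sum_Bx_B$, where $x_B=\max_ap(a)Q(B|a)$. This $x$ is feasible for $\chi_R(p)$. Conversely, from an optimal $x$ the formula above gives a channel with $p(a)Q(B|a)\le x_B$. Users with $p(a)=0$ can output $\{a\}$. □

## 5 Relative Anonymity Against Coalitions

We now let some of the users collaborate with the attacker. The source is a connected graph $G$ on $\mathcal A$. Each edge $e$ carries an independent key $K_e$ of $N$ uniform bits, known to its two ends.

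We write $E(U)$ for the set of edges inside $U$, and $\partial a$ for the set of edges at $a$. For an edge set $E$, $K_E$ denotes the keys in $E$ and $K^E$ denotes those outside it.

**Definition 11** *Let $\mathcal U$ be a family of sets of users, each inducing a connected subgraph. For $U\in\mathcal U$, the view of the coalition $T=U^c$ consists of the transcript and the keys and private coins of its members. A scheme is $\mathcal U$-anonymous if, for all $U\in\mathcal U$ and $a,b\in U$, the laws of this view under $P_a$ and $P_b$ are at distance $o(1)$. The optimal rate $R^*$ is the supremum of the rates of such schemes.*

By Lemma 4 and Pinsker's inequality, the condition says that the channel from $U$ to the view has vanishing capacity. When $\mathcal U$ contains all connected sets we call it *Chaum's guarantee*: a coalition learns at most which component of the remaining graph contains the sender. This is a limiting form of conditional capacity 0 in the sense of [1].

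### 5.1 Bounds on the rate

Fix a $\mathcal U$-anonymous scheme. In this subsection, equalities and inequalities between amounts of information hold up to $o(N)$. For sender $a$ and user $b$ define
$$J_b^a(W|W')=\sum_{\tau\in\{b\}}I_a(W;O_\tau|O_{<\tau},W').$$
This quantity increases with $W$, and its sum over $b$ is $I_a(W;O|W')$. Put
$$u_b^a(E)=J_b^a(K^E),\qquad v_b^a(E)=J_b^a(M,K^E).$$
By Fano's inequality,
$$\sum_b\big(v_b^a(E)-u_b^a(E)\big)=I_a(M;O|K^E)=m.\tag{2}$$

Say that $E$ *hides* a set of users if any two of them are linked by a chain in which consecutive users lie in a common $U\in\mathcal U$ with $E(U)\subseteq E$. For such a $U$, the keys $K^E$ are part of the view of $U^c$, and $M$ can be decoded from that view. So the law of $(M,K^E,O)$ is the same, up to $o(1)$, for all senders in a hidden set. By Lemma 4 these senders have the same values $u_b(E)$ and $v_b(E)$, and we drop the superscript.

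**Lemma 12** *Suppose that $E_1,\dots,E_n$ hide $\mathcal A$, and that $E_a\setminus\partial a\subseteq E_{a-1}$ for $a\ge2$. Then*
$$(n-1)R\le\sum_a|E_a\cap\partial a|.$$

PROOF. Fix the sender $a$, and let $F=E_a\setminus\partial a$. Disclosing the keys in $E_a\cap\partial a$ adds at most their length to the mutual information with $O$, so
$$\sum_bv_b^a(F)\le\sum_bv_b(E_a)+N|E_a\cap\partial a|.\tag{3}$$

We bound the left side from below. By monotonicity, $v_b^a(F)\ge v_b(E_{a-1})$ for $b<a$, and $v_b^a(F)\ge v_b(E_a)$ for $b>a$.

For the term $b=a$, locality gives $v_a^a(F)=v_a^a(\emptyset)$. It also gives $v_b^a(\emptyset)=u_b^a(\emptyset)$ for $b\ne a$. So by (2),
$$v_a^a(F)=u_a^a(\emptyset)+m\ge u_a(E_n)+m.$$

Now sum (3) over $a$. For $j<n$, the term $v_b(E_j)$ occurs exactly once on the left: for $a=j$ if $b>j$, and for $a=j+1$ if $b\le j$. These terms cancel with those on the right, which leaves
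$$nm+\sum_bu_b(E_n)\le\sum_bv_b(E_n)+N\sum_a|E_a\cap\partial a|.$$
The lemma follows from (2). □

**Lemma 13** *Let $G$ be complete, let $\mathcal U$ consist of all sets of size $h\ge2$, and suppose $g=\lfloor\frac{n-1}{h-1}\rfloor\ge2$. Then $R\le\frac g{g-1}\cdot\frac h2$.*

PROOF. Choose a user $c$, disjoint sets $V_1,\dots,V_g$ of $h-1$ other users, and senders $a_j\in V_j$. Let $U_j=V_j\cup\{c\}$. The set $E=\bigcup_jE(U_j)$ hides $\bigcup_jU_j$. So the numbers $r_b=v_b(E)-u_b(E)$ are common to all the $a_j$. They are nonnegative and add up to $m$.

Let the sender be $a_j$, and put $W_0=K^E$, $W_1=K^{E(U_j)}$ and $Z=(M,K_{E(U_j)})$. Then
$$\begin{aligned}\sum_{b\notin V_j}r_b&\le I(Z;O|W_0)-\sum_{b\in V_j}J_b(Z|W_0)\\&\le I(Z;O|W_1)-\sum_{b\in V_j}J_b(Z|W_1)\;=\;J_c^{a_j}\big(K_{E(U_j)}\,\big|\,K^{E(U_j)}\big).\end{aligned}\tag{4}$$
The first step uses $r_b=J_b(M|W_0)\le J_b(Z|W_0)$.

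For the second step, $W_1$ includes $W_0$ and is independent of $Z$, so $I(Z;O|W_0)\le I(Z;O|W_1)$. Also, $(W_0,Z)$ contains everything received by a user $b\in V_j$. At his turns we thus have $H(O_\tau|O_{<\tau},W_0,Z)=H(O_\tau|O_{<\tau},W_1,Z)$, and hence $J_b(Z|W_0)\ge J_b(Z|W_1)$.

The last step holds by locality: users outside $U_j$ hold only keys in $W_1$, and $c$ is not the sender.

The left sides of (4) add up over $j$ to at least $(g-1)m$. For fixed $U_j$ and $a_j$, the right side, summed over the $h-1$ possible users $c$, is at most $\binom h2N$. Averaging over all our choices gives $(g-1)m\le ghN/2$. □

### 5.2 Protocols from linear designs

We again want each user to publish one piece of the message, but now he must not learn who gave it to him. The sender will first distribute short private instructions. These specify linear maps that are then reused on many blocks of key.

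Let $\mathbb F$ be a finite field of characteristic 2. We call the coordinates of $\mathbb F^\kappa$ *slots*. An *assignment* for the sender $a$ gives the slots to $\kappa$ distinct users other than $a$.

**Definition 14** *Let $s\le\kappa\le n-1$. A $(k,s,\kappa)$-design specifies, for every large $\mathbb F$, every sender $a$ and every assignment, random matrices*
$$L_{cb}\in\mathbb F^{s\times k},\qquad D_c\in\mathbb F^{\kappa\times s},\qquad\xi_c\in\mathbb F^s$$
*for each user $c\ne a$ and each neighbour $b$ of $c$. We call them the matrices of $c$. They must satisfy the following conditions.*

- *(D1) $D_cL_{cb}=D_bL_{bc}$ for every edge $bc\notin\partial a$. If $c$ holds a slot, $D_c\xi_c$ is the unit vector of that slot; otherwise $\xi_c=0$.*
- *(D2) For $a\in U\in\mathcal U$, the joint law of the matrices of $T=U^c$ depends only on which member of $T$ holds which slot. It does not depend on $a$ or on the rest of the assignment.*
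- *(D3) For $a\in U\in\mathcal U$, two properties hold with probability tending to 1 as $|\mathbb F|\to\infty$. First, the linear map*
$$(\mathbb F^k)^{E(U)}\to(\mathbb F^s)^{U\setminus\{a\}},\qquad(K_e)\mapsto\Big(\sum_{b:\,bc\in E(U)}L_{cb}K_{bc}\Big)_c$$
*is onto. Second, for each $c\in U\setminus\{a\}$, the rows of $D_c$ at the slots held by $T$ are linearly independent.*

A user other than the sender exposes only $s$ combinations of his keys per block, while $\kappa$ symbols are delivered.

**Lemma 15** *A $(k,s,\kappa)$-design yields a $\mathcal U$-anonymous scheme of rate $\frac n{n-1}\cdot\frac\kappa k$.*

PROOF. Take $|\mathbb F|=2^{\lceil\log N\rceil}$. There are $n-1$ sessions. The sender draws a uniform bijection $\sigma:\mathcal A\setminus\{a\}\to\mathbb Z_{n-1}$, and in session $i$ he gives slot $j$ to $\sigma^{-1}(i+j)$.

For each session he independently draws the matrices of the design, and independent uniform invertible $\kappa\times\kappa$ matrices $\Gamma_c$ for all $c\in\mathcal A$. Put $\Delta_a=\Gamma_a$, and $\Delta_c=[D_c\ \,0]\,\Gamma_c$ for $c\ne a$.

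*Instructions.* User $c\ne a$ is told $\sigma(c)$ and, for each session, his own matrices and $\Gamma_c$. If he holds slot $j$, he is also told row $j$ of each of $\Delta_1,\dots,\Delta_n$. These data are padded to a fixed length of $O(\log N)$ bits.

They are delivered by one run of Chaum's protocol for each $c\in\mathcal A$. The sender inputs the instructions (zero if $c=a$), and $c$ adds a private uniform mask. By Lemma 3, a coalition's view of these runs can be generated from its own instructions, keys and coins.

*Blocks.* Each session consists of $\nu$ blocks, and each block uses fresh keys $K_{bc}\in\mathbb F^k$. To deliver $x\in\mathbb F^\kappa$, the users announce
$$Z_c=\Gamma_c^{-1}\Big(\sum_bL_{cb}K_{bc}+z_c\xi_c,\ w_c\Big)\quad(c\ne a),\qquad Z_a=\Gamma_a^{-1}\Big(x+\sum_cD_cL_{ca}K_{ac}\Big).$$
The sums are over neighbours, and $z_c\in\mathbb F$ and $w_c\in\mathbb F^{\kappa-s}$ are fresh private coins. By (D1) all the keys cancel in
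$$\sum_{c\in\mathcal A}\Delta_cZ_c=x+\sum_{c\ne a}z_cD_c\xi_c.\tag{5}$$
The holder $c$ of slot $j$ computes row $j$ of (5), removes $z_c$, and obtains $x_j$.

*Publication.* The message consists of $n$ pieces of $\kappa\nu$ symbols. Each $c\ne a$ holds a slot in $\kappa$ sessions, and so receives the piece $M_c$. Finally every user publishes his piece.

Decoding never fails. Each edge uses $(n-1)k\nu$ symbols of key and $O(\log N)$ further bits, which gives the stated rate.

*Anonymity.* Fix $M$ and $a\in U\in\mathcal U$, and let $T=U^c$. The restriction of $\sigma$ to $T$ is a uniform injection. By (D2), the matrices of $T$, together with the $\Gamma_c$ for $c\in T$, have a law independent of $a$. They determine $\Delta_c$ for $c\in T$.

Condition on $\sigma$ and on the matrices of the design, and suppose both properties in (D3) hold in every session. For $c\in U$, the rows of $\Delta_c$ shown to $T$ form a matrix of full row rank multiplied by $\Gamma_c$. So they are uniform among linearly independent tuples, independently for different $c$, whether or not $c=a$.

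Condition further on all the $\Gamma_c$ and on the keys and coins of $T$. By surjectivity, in each block $(Z_c)_{c\in U\setminus\{a\}}$ is uniform and independent of the $z_c$. In (5), the coordinates at slots held by $U$ are masked by these $z_c$, and $\Delta_a$ is invertible. Hence $(Z_c)_{c\in U}$ is uniform on the solutions of those rows of (5) whose slots are held by $T$. These equations are determined by $M$ and by the instructions, keys and coins of $T$.

So the view can be generated without knowing $a$, except on the event that (D3) fails. That event has probability $o(1)$. □

### 5.3 Optimal rates

**Theorem 16** *If $G$ is 2-connected, the optimal rate with Chaum's guarantee is $R^*=n/(n-1)$.*

PROOF. For the lower bound take $k=s=\kappa=1$ and $L_{cb}=D_c=1$, with $\xi_c=1$ for the holder of the slot. Conditions (D1) and (D2) are immediate, and (D3) follows from Lemma 3.

For the upper bound we use an $st$-numbering [23]. The vertices of a 2-connected graph can be numbered so that 1 and $n$ are adjacent, and every other vertex $b$ has neighbours $b^-<b<b^+$. For $a<n$ let
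$$E_a=\{1n\}\cup\{bb^-:1<b\le a\}\cup\{bb^+:a<b<n\},$$
and let $E_n=E_{n-1}$. Each $E_a$ is a spanning tree, so it hides $\mathcal A$. The vertex $a$ is a leaf of $E_a$, and $E_a\setminus\partial a\subseteq E_{a-1}$ for $a\ge2$. Lemma 12 gives $(n-1)R\le n$. □

From now on $G$ is complete, and $\mathcal U$ consists of all sets of size $h=n-t$, where $1\le t\le n-2$.

Suppose that, as in Chaum's protocol, every user adds an $m$-bit pad computed from his keys, and that the honest pads are uniform subject to their sum, given the coalition's keys. Then $(h-1)m\le\binom h2N$, so the rate is at most $h/2$. The next design passes this limit by making $s$ smaller than $\kappa$.

**Lemma 17** *Let $d=\lceil\sqrt{h-1}\rceil$. If $h\ge2t+5d+2$, there is a $(1,\,2d+t,\,h-1)$-design.*

PROOF. Colour the $\kappa=h-1$ slots with colours $1,\dots,d$, using colour $i$ on $d_i\le d$ slots. Write $i(j)$ for the colour of slot $j$, and $e_i$ for the unit vectors of $\mathbb F^d$. Fix distinct field elements $\alpha_b$ for the users and $\beta_j$ for the slots.

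Let $\mathcal Y$ be the space of vectors of polynomials $Y=(Y_1,\dots,Y_d)$ with $\deg Y_i<d_i$. We identify $\mathbb F^\kappa$ with the dual of $\mathcal Y$, taking $Y\mapsto Y_{i(j)}(\beta_j)$ as the unit vector of slot $j$. Let $\mathcal P$ be the space of polynomials of degree less than $d+t$. We identify $\mathbb F^{2d+t}$ with $\mathcal P^*\oplus\mathbb F^d$, and write $\mathrm{ev}_x\in\mathcal P^*$ for evaluation at $x$.

The following random choices are independent.

- For each $c\ne a$, a uniform vector $q_c$ of $d$ polynomials, the $i$-th of degree at most $t+d-d_i$. If $c$ holds slot $j$, we condition on $q_c(\beta_j)=\lambda_ce_{i(j)}$ for some $\lambda_c\ne0$. We put $q_{cb}=q_c(\alpha_b)$.
- For each $b\ne a$, a uniform vector $q_{ab}\in\mathbb F^d$.
- For each ordered pair of distinct users, a uniform scalar $\omega_{bc}$.

Note that $\langle Y,q_c\rangle\in\mathcal P$ for all $Y\in\mathcal Y$. Define
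$$L_{cb}=(\omega_{bc}\,\mathrm{ev}_{\alpha_b},\ \omega_{cb}\,q_{bc}),\qquad D_c(\varphi,y):\ Y\mapsto\varphi(\langle Y,q_c\rangle)+\langle Y(\alpha_c),y\rangle.$$
If $c$ holds slot $j$, let $\xi_c=(\lambda_c^{-1}\mathrm{ev}_{\beta_j},0)$; otherwise let $\xi_c=0$.

*(D1).* For $b,c\ne a$, the functional $D_cL_{cb}$ maps $Y$ to
$$\omega_{bc}\langle Y(\alpha_b),q_{cb}\rangle+\omega_{cb}\langle Y(\alpha_c),q_{bc}\rangle,$$
which is symmetric in $b$ and $c$. The condition on $\xi_c$ holds by construction.

*(D2).* The matrices of $T$ are determined by its slots, by $\omega$, by the $q_c$ with $c\in T$, and by the $q_{bc}$ with $b\in U$ and $c\in T$. A uniform polynomial with degree bound at least $t$ has independent uniform values at any $t+1$ points. So for each $b\in U$ the $t$ vectors $q_{bc}$ are independent and uniform, whether $b$ is the sender, the holder of a slot, or neither.

*(D3).* Allowing $\lambda_c=0$ changes probabilities by $O(1/|\mathbb F|)$ and makes the random choices uniform on a vector space. Each rank condition then says that some minor is nonzero. The minors are polynomials in the choices, of degree bounded in terms of $n$. By the Schwartz–Zippel lemma, it suffices to exhibit one choice satisfying each condition separately.

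Consider first the rows of $D_c$ at the slots of $T$. A linear relation among them is a $Y\in\mathcal Y$ with $\langle Y,q_c\rangle=0$ and $Y(\alpha_c)=0$, and with $Y_{i(j)}(\beta_j)=0$ for every slot $j$ not held by $T$. Choose $q_c$ with $q_c(\alpha_b)=e_i$ whenever $b\in T$ holds a slot of colour $i$, and vanishing at the point of the slot of $c$, if he has one. This prescribes at most $t+1$ values, so it is possible. Now $Y_i$ has one root for each slot of colour $i$, hence $d_i$ roots. So $Y=0$.

We turn to surjectivity. Split $U\setminus\{a\}$ into three sets $S_0,S_1,S_2$ of size $d$ and a set $W$, so that $|W|\ge2d+2t+1$. Let $S=S_0\cup S_1\cup S_2$, and label the members of each $S_l$ with $1,\dots,d$. Orient the pairs of $U$ as follows:

- from every user to $a$, and from $W$ to $S$;
- from $S_l$ to $S_{l+1}$, with indices modulo 3;
- inside $W$, so that every user receives at least $d+t$ arcs (from his predecessors in a cyclic order);
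- arbitrarily otherwise.

For each arc $b\to c$ set $\omega_{bc}=1$ and $\omega_{cb}=0$. For $c\in W$ set $q_c=0$. For $c\in S$ with label $i$ set $q_c=\pi_ce_i$, where $\pi_c=(x-\beta(c))^{t+d-d_i}$. Here $\beta(c)$ is the point of the slot of $c$, or a new point if he has none. The $\pi_c$ are pairwise coprime and vanish at no $\alpha_b$. Finally, for each $i$, set $q_{ab}=e_i$ for exactly $d_i$ of the $h-1$ users $b\in U\setminus\{a\}$.

A functional vanishing on the image of the map in (D3) is a family $(p_c,y_c)\in\mathcal P\oplus\mathbb F^d$, for $c\in U\setminus\{a\}$, such that
$$p_c(\alpha_b)=\langle y_b,q_{cb}\rangle\quad\text{for every arc }b\to c,\tag{6}$$
where $p_a=0$. We show that it is zero.

For $c\in W$, the arcs inside $W$ give $d+t$ roots of $p_c$, so $p_c=0$.

Let $c,c'\in S$ both have label $i$. By (6), $p_c\pi_{c'}-p_{c'}\pi_c$ vanishes at $\alpha_b$ for all $b\in W$. Its degree is less than $|W|$, so it is zero. By coprimality there is one polynomial $Y_i$, of degree less than $d_i$, with $p_c=Y_i\pi_c$ for all $c\in S$ with label $i$.

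Every $b\in U\setminus\{a\}$ has arcs to members of $S$ with every label, so (6) gives $y_b=Y(\alpha_b)$. The arcs into $a$ now give $d_i$ roots of $Y_i$. Hence $Y=0$, and all the $p_c$ and $y_c$ vanish. □

**Theorem 18** *On the complete graph with $t$ colluders, where $1\le t\le n-2$, the optimal rate satisfies*
$$\frac n{n-1}\cdot\frac{n-t}2\ \le\ R^*\ \le\ \frac n{n-1}\,(n-t-1).$$
*The upper bound is attained if $n\ge3t+5\sqrt n+7$ or $t=n-2$. If $g=\lfloor\frac{n-1}{n-t-1}\rfloor\ge2$, then also $R^*\le\frac g{g-1}\cdot\frac{n-t}2$. In particular, $R^*=(1+o(1))\frac{n-t}2$ when $n\to\infty$ and $n-t=o(n)$.*

PROOF. For the first upper bound, let $E_a$ consist of the pairs at distance at most $h-1$ in the list $a+1,\dots,n,1,\dots,a$. Any $h$ consecutive users form a clique of $E_a$, so $E_a$ hides $\mathcal A$. Also $|E_a\cap\partial a|=h-1$ and $E_a\setminus\partial a\subseteq E_{a-1}$, so Lemma 12 applies. The second upper bound is Lemma 13.

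For the lower bound we give a $(2,h,h)$-design. Let $D_c$ be the identity, and let $\xi_c$ be the unit vector of the slot of $c$, or zero if he has none. Let $L_{cb}=L_{bc}$ be independent uniform matrices, one for each edge. Only surjectivity needs proof, and again one choice suffices. Index the $h$ coordinates by the members of $U$, and give $L_{cb}$ the unit vectors of $b$ and $c$ as columns. Coordinate $b$ then runs Chaum's protocol on the star centred at $b$, with keys of its own. So the map is onto by Lemma 3, and Lemma 15 gives the bound.

For $t=n-2$ the two displayed bounds coincide. If $n\ge3t+5\sqrt n+7$, then $h\ge2t+5d+2$, because $d\le\sqrt n+1$. Lemmas 17 and 15 then attain the upper bound. □

We do not know the exact value of $R^*$ for the other values of $t$.

## 6 Computing the Anonymity That a Source Allows

### 6.1 Dining cryptographers

Consider the example of [1]. There are three cryptographers, the attacker is an outside observer, and each pair shares a coin that yields heads with probability $p$. Let $\eta=h_2(p)$. Every nontrivial cut has $f(S)=2\eta$, so $\rho$ equals $4\eta$ on pairs and $3\eta$ on the whole set. Theorem 10 gives the following values.

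| Message bits per round of tosses | Least loss of anonymity | Least guessing probability (uniform prior) |
|---|---|---|
| $R<3\eta$ | $0$ | $1/3$ |
| $3\eta<R<4\eta$ | $\log(3/2)$ | $1/2$ |
| $R>4\eta$ | $\log3$ | $1$ |

Chaum's protocol works at rate 1. For any $p\ne1/2$ the rows of its matrix are distinct, so on a long message it exposes the sender ([1], Proposition 13). At the same rate, the best scheme has vanishing loss for all $p\in[0.062,\,0.938]$. For $p\le0.041$, every scheme exposes the sender.

With fair coins, and with anonymity required also against each fellow cryptographer, the optimal rate is $3/2$ by Theorem 16.

### 6.2 Other sources

Put such a coin on every edge of a $\lambda$-regular, $\lambda$-edge-connected graph, for instance a ring or a complete graph. Every nontrivial cut has $f(S)\ge\lambda\eta$, with equality for singletons. Hence $\rho(B)=\lambda\eta\,|B|/(|B|-1)$. At a non-critical rate $R>\lambda\eta$, the least loss against an outside observer is therefore
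$$\log\frac nj,\qquad j=\min\Big\{n,\ \Big\lfloor\frac R{R-\lambda\eta}\Big\rfloor\Big\}.$$
For example, at a rate 10% above $\lambda\eta$ the observer can confine the sender to 11 users, however large the network is.

Finally, let the $X_i$ be uniform bits subject to having even parity. This is the source used in [5], where one round allows rate 1. Every nontrivial cut has $f(S)=1$, so with interaction the loss can vanish at all rates below $n/(n-1)$. A single fair coin seen by everybody has the same $f$, and hence the same admissible channels. Yet the secret key capacities [12] of these two sources are $1/(n-1)$ and $1$. So the anonymity that a source allows is a different quantity from the common secret that can be extracted from it.
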